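# Cutting plane oracles in Banach space: convergence of the non-convex bundle method and the role of reflexivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend Noll's convergence theorem for the non-convex bundle method from $\mathbb R^n$ to Banach spaces and determine the limits of this extension. The objective is locally Lipschitz, bounded below, and has a strict cutting plane oracle. If the space is reflexive, the norm has the Kadec–Klee property, and a sparse archive of planes is kept, then the inner loop is finite and every norm accumulation point of the serious iterates is critical. Three planes suffice if the norm is uniformly convex. With a damped update, one plane suffices for a strictly convex Kadec–Klee norm on a reflexive space. Neither compactness nor a safeguard on the proximity parameter is required. If reflexivity or the Kadec–Klee property is missing, the method can stall on a convex function, however small the positive tolerances in its subproblems are. We omit the ternary test of the original algorithm, and show that this test can cause failure in $\mathbb R^2$.

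**Keywords.** Non-smooth optimization, bundle method, cutting plane oracle, reflexive space, Kadec–Klee norm.

**AMS classification.** 49J52, 90C26, 90C48, 46B10.

## 1 Introduction

This paper is concerned with the program
$$\min_{x\in C} f(x),\tag{1}$$
where $C$ is a nonempty closed convex subset of a real Banach space $X$, and $f:X\to\mathbb R$ is locally Lipschitz and bounded below on $C$. A point $x\in C$ is *critical* if
$$0\in\partial f(x)+N_C(x),\tag{2}$$
with $\partial f$ the Clarke subdifferential and $N_C$ the normal cone.

For $X=C=\mathbb R^n$, Theorem 1 of Noll [15] states that all accumulation points of the serious iterates of the proximity control algorithm are critical. It assumes a strict cutting plane oracle, a bounded level set, and a safeguard which caps the proximity parameter after each serious step. Theorem 2 of [15] removes the safeguard at the price of a strong oracle.

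Three obstacles appear outside $\mathbb R^n$. The tangent program may have no solution. The Euclidean identity by which aggregation forces progress is lost. And the analysis of the outer loop can no longer extract convergent subsequences. It turns out that only the inner loop depends on the geometry of $X$, and that this dependence can be described exactly.

Theorem 1 below assumes a strict oracle and allows three ways of managing the bundle: usual aggregation for uniformly convex norms, an archive of planes for Kadec–Klee norms on reflexive spaces, and a damped aggregation for those among the latter which are strictly convex. In each case the serious iterates are asymptotically critical, and their norm accumulation points are critical. No safeguard, strong oracle or bounded level set is needed. Weak accumulation points are critical under a closedness condition on the model.

Theorem 2 is a converse for the method with inexactly solved tangent programs. Together the two results show that the archive method works in general for some equivalent norm if and only if $X$ is reflexive. Theorem 3 applies the theory to downshifted tangents of approximately convex functions.

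The finite-dimensional theory was developed in [17, 15, 5, 16]. The closest work in infinite dimension is by Hertlein and Ulbrich [8]. They prove stationarity of weak accumulation points for a non-convex bundle method in Hilbert space, with the non-smooth term composed with a compact embedding. They also allow inexact values and subgradients, which we do not. Descent methods of Goldstein type in Hilbert space are studied in [11, 18]. To our knowledge, non-convex bundle methods have not been analysed in general reflexive spaces, and the converse is new even for convex objectives. As in [17, 5], we work without the ternary test of [15]. Section 8 shows that it cannot be kept in general.

## 2 Models and oracles

Let $x^1\in C$ be the starting point and $\Omega=\{x\in C:f(x)\le f(x^1)\}$. A *plane* is a continuous affine function on $X$. Balls $B(x,r)$ are closed.

**Definition 1.** A function $\phi:X\times\Omega\to\mathbb R$ is a *model* of $f$ if:

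$(M_1)$ $\phi(\cdot,x)$ is convex and continuous, $\phi(x,x)=f(x)$, and $\partial_1\phi(x,x)\subset\partial f(x)$.

$(M_2)$ If $x_i\to x$ in $\Omega$, then $\limsup_i[\phi(y,x_i)-f(x_i)]\le\phi(y,x)-f(x)$ for every $y$.

The model is *weakly closed* if $\Omega$ is weakly sequentially closed and $(M_2)$ holds for weakly convergent sequences.

**Definition 2.** A *strict cutting plane oracle* on $\Omega$ consists of a model $\phi$ and a procedure which, given a center $x\in\Omega$, a trial point $y\in C$ and a counter $k$, returns a plane $m\le\phi(\cdot,x)$. We require:

$(C_1)$ At each center an *exactness plane* $m_0=f(x)+\langle g_0,\cdot-x\rangle\le\phi(\cdot,x)$, with $g_0\in\partial f(x)$, is available.

$(C_2)$ For fixed $x$, the slopes of the planes drawn at a bounded set of trial points are bounded.

$(C_3)$ If $x_i\to x$ in $\Omega$, $y_i\to x$, and $m_i$ is drawn at $y_i$ for the center $x_i$ and any counter, then $f(y_i)\le m_i(y_i)+\omega_i\|y_i-x_i\|$ for some $\omega_i\to0$.

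**Remark 1.** In [15] the oracle comes first, and the convergence proof uses that its upper envelope is a model. We have made this property part of the definition. Axiom $(C_3)$ is local in the norm topology, so no uniformity over $\Omega$ is assumed.

**Remark 2.** A convex function which is Lipschitz on bounded sets has the weakly closed model $\phi(y,x)=f(y)$. Its tangent planes form a strict oracle, which we call the *tangent oracle*.

We measure criticality by
$$\chi(x)=f(x)-\inf\{\phi(y,x):y\in C\cap B(x,1)\}\in[0,\|g_0\|].$$

**Lemma 1.** *Let $x_i\in\Omega$ and $\chi(x_i)\to0$. If $x_i\to\bar x$ in norm, or if $x_i\rightharpoonup\bar x$ and the model is weakly closed, then $\bar x$ is critical. In particular, $\chi(x)>0$ at every non-critical $x\in\Omega$.*

**Proof:** For $y\in C$, convexity gives $\phi(y,x_i)-f(x_i)\ge-\max\{1,\|y-x_i\|\}\chi(x_i)\to0$. By $(M_2)$, $\bar x$ minimizes $\phi(\cdot,\bar x)$ over $C$. The convex sum rule and $(M_1)$ give (2). □

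A norm has the *Kadec–Klee property* if $d_i\rightharpoonup d$ and $\|d_i\|\to\|d\|$ imply $\|d_i-d\|\to0$. Uniformly convex norms have this property and force $X$ to be reflexive. By Troyanski's theorem [19], every reflexive space has an equivalent locally uniformly convex norm, and such a norm is strictly convex and Kadec–Klee.

## 3 Elements of the algorithm

In this section the outer counter $j$ and the non-critical center $x=x^j$ are fixed.

### 3.1 Tangent program

The $j$th inner loop uses a norm $\|\cdot\|_j$ and a symmetric operator $Q=Q_j:X\to X^*$ with
$$a\|\cdot\|\le\|\cdot\|_j\le b\|\cdot\|,\qquad\|Q_j\|\le q,$$
where $a,b,q$ are independent of $j$.

We call $\tau>0$ *admissible* if $d\mapsto\langle Qd,d\rangle+\tau'\|d\|_j^2$ is convex for some $\tau'<\tau$. For positive semidefinite $Q$, every $\tau>0$ is admissible. For a Euclidean norm $\|d\|_j^2=d^\top Pd$ on $\mathbb R^n$, admissibility means $Q+\tau P\succ0$. We assume that some constant $T_0$ is admissible for all $j$.

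For an admissible $\tau_k$ put
$$\psi_k(d)=\tfrac12\langle Qd,d\rangle+\tfrac{\tau_k}2\|d\|_j^2 .$$
Then
$$\psi_k=\psi^0+\kappa\|\cdot\|_j^2,\tag{3}$$
with $\kappa>0$ and $\psi^0$ convex and continuous. As $\psi^0$ is even and vanishes at $0$, it is nonnegative.

A *working model* is a continuous convex function $\phi_k\le\phi(\cdot,x)$ such that $\Psi_k=\phi_k+\psi_k(\cdot-x)$ satisfies
$$v_k:=\inf_C\Psi_k\ \ge\ \inf_C\,[m_0+\psi_k(\cdot-x)].\tag{4}$$
The usual exactness rule $\phi_k\ge m_0$ implies (4).

The tangent program minimizes $\Psi_k$ over $C$ up to a relative duality gap. We compute a *trial step* $y^k\in C$ and an *aggregate plane* $m_k^*\le\phi_k$ such that, with
$$d_k=y^k-x,\quad P_k=\Psi_k(y^k),\quad w_k=\inf_C\,[m_k^*+\psi_k(\cdot-x)],\quad G_k=f(x)-w_k,$$
we have
$$P_k-w_k\le\epsilon_kG_k.\tag{5}$$
The tolerances satisfy $0\le\epsilon_k\le\frac12$ and $\epsilon_k\to0$.

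The sandwich theorem of convex analysis provides a plane $m_k^*$ with $w_k=v_k$, and $v_k<f(x)$ by (8) below. Hence (5) can always be met if $\epsilon_k>0$, and also with $\epsilon_k=0$ if $X$ is reflexive.

**Lemma 2.** *Let $\|\cdot\|_j$ be Kadec–Klee, and let $\psi$ be of the form (3).*

1. *If $d_i\rightharpoonup d$ and $\limsup\psi(d_i)\le\psi(d)$, then $d_i\to d$ in norm.*
2. *Suppose also that $X$ is reflexive and $\|\cdot\|_j$ is strictly convex. For each plane $\ell$, the function $\ell+\psi(\cdot-x)$ has a unique minimizer $y(\ell)$ on $C$. The map $\ell\mapsto y(\ell)$ is norm continuous, planes being identified with elements of $\mathbb R\times X^*$.*

**Proof:** Both terms in (3) are weakly lower semicontinuous. Under the hypothesis of 1 this forces $\|d_i\|_j\to\|d\|_j$, and the claim follows.

In 2, existence and uniqueness follow from coercivity and strict convexity. If $\ell_i\to\ell$, then $y(\ell_i)$ is a bounded minimizing sequence for $\ell+\psi(\cdot-x)$ on $C$. It therefore converges weakly to $y(\ell)$, and $\psi(y(\ell_i)-x)\to\psi(y(\ell)-x)$. Now apply 1. □

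### 3.2 Acceptance and proximity control

The predicted decrease and the acceptance quotient are
$$\delta_k=f(x)-\phi_k(y^k)-\tfrac12\langle Qd_k,d_k\rangle,\qquad\rho_k=\frac{f(x)-f(y^k)}{\delta_k}.$$
Fix $0<\gamma<\widetilde\gamma<1$. The step is *serious* if $\rho_k\ge\gamma$. Otherwise it is a *null step*, and we draw a cutting plane $m_k$ at $y^k$ and compute
$$\widetilde\rho_k=\frac{f(x)-m_k(y^k)-\frac12\langle Qd_k,d_k\rangle}{\delta_k}=1-\frac{m_k(y^k)-\phi_k(y^k)}{\delta_k}.\tag{6}$$
As in [17], $\tau_k$ is doubled if $\widetilde\rho_k\ge\widetilde\gamma$, and is kept otherwise.

### 3.3 Aggregation

We consider three rules for the working models.

**$(R_1)$ Usual aggregation** [10]. We have $\phi_1\ge m_0$ and $\phi_{k+1}\ge\max\{m_0,m_k,m_k^*\}$. Three planes are enough.

**$(R_2)$ Archive.** We have $\phi_k\ge m_0$ for all $k$. For every $k$ in a prescribed infinite set $\mathcal K\subset\mathbb N$, we have $\phi_l\ge\max\{m_k,m_k^*\}$ for all $l>k$. Since $\mathcal K$ may be as sparse as desired, the storage can grow arbitrarily slowly.

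**$(R_3)$ Damped aggregation**, in the setting of Lemma 2.2. The working model is a single plane, with $m_k^*=\phi_k$ and $y^k=y(\phi_k)$. It is set to $m_0$ at the start and after each doubling of $\tau$. After any other null step, put $\Delta_k=m_k-\phi_k$, so that $\Delta_k(y^k)>0$ by (6). Let $t_k$ be the largest $t\in\{1,\frac12,\frac14,\dots\}$ with
$$\Delta_k\big(y(\phi_k+t\Delta_k)\big)\ge\tfrac12\Delta_k(y^k),$$
and put $\phi_{k+1}=\phi_k+t_k\Delta_k$.

The number $t_k$ exists by Lemma 2.2, and finding it needs no oracle call. We have
$$w_{k+1}=\phi_k(y^{k+1})+\psi_k(d_{k+1})+t_k\Delta_k(y^{k+1})\ge w_k+\tfrac12t_k\Delta_k(y^k),\tag{7}$$
so (4) is maintained. This update is a conditional gradient step for the dual of the tangent program, with a step length rule of the kind studied in [6].

## 4 Algorithm

**Algorithm 1.** Proximity control algorithm for (1).

1. **Initialization.** Choose $x^1\in C$, $Q_1$, $\|\cdot\|_1$ and an admissible $\tau_1^\sharp$. Put $j=1$.
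2. **Stopping test.** Stop if $x^j$ is critical.
3. **Start of the inner loop.** Put $x=x^j$, $k=1$, $\tau_1=\tau_j^\sharp$. Obtain $m_0$ and choose $\phi_1$.
4. **Trial step.** Compute $y^k$ and $m_k^*$ satisfying (5).
5. **Acceptance.** If $\rho_k\ge\gamma$, put $x^{j+1}=y^k$ and go to step 7.
6. **Null step.** Draw $m_k$. Put $\tau_{k+1}=2\tau_k$ if $\widetilde\rho_k\ge\widetilde\gamma$, and $\tau_{k+1}=\tau_k$ otherwise. Build $\phi_{k+1}$ by the chosen rule, increase $k$, and go to step 4.
7. **Memory.** Choose $Q_{j+1}$, $\|\cdot\|_{j+1}$ and an admissible $\tau_{j+1}^\sharp\le\max\{\tau_k,T_0\}$. Increase $j$ and go to step 2.

Step 7 permits keeping $\tau$, halving it after a good step, or capping it. It thus covers the memory rules of [15], with or without the safeguard.

## 5 Analysis of the inner loop

The first two lemmas hold in every Banach space and for all working models.

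**Lemma 3.** *Let $\chi(x)\ge\eta>0$.*

1. *$\delta_k\ge\frac\eta4\min\{1,\eta/(q+b^2\tau_k)\}$.*
2. *If $\tau_k\ge\tau_\eta:=(q+\eta)/b^2$, then $\delta_k\ge\theta_\eta\|d_k\|$, where $\theta_\eta=a\eta/(2b)$.*
3. *If $\psi_k\ge\lambda\|\cdot\|^2$ with $\lambda>0$, then $G_k\le\|g_0\|^2/(2\lambda)$ and $\|d_k\|\le\sqrt2\,\|g_0\|/\lambda$.*

**Proof:** i) Put $\beta=q+b^2\tau_k$. For $y\in C\cap B(x,1)$ and $t\in[0,1]$, convexity gives
$$v_k\le\phi(x+t(y-x),x)+\tfrac\beta2t^2\le f(x)-t\,[f(x)-\phi(y,x)]+\tfrac\beta2t^2.$$
Take the infimum over $y$ and choose $t=\min\{1,\eta/\beta\}$. This yields
$$G_k\ge f(x)-v_k\ge\tfrac\eta2\min\{1,\eta/\beta\}.\tag{8}$$
By (5), $f(x)-P_k\ge G_k/2$. Therefore
$$\delta_k=f(x)-P_k+\tfrac{\tau_k}2\|d_k\|_j^2\ge\tfrac12G_k+\tfrac12a^2\tau_k\|d_k\|^2,\tag{9}$$
which proves 1.

ii) If $\tau_k\ge\tau_\eta$, then $\eta\le\beta\le2b^2\tau_k$. By (8) and (9),
$$\delta_k\ge\frac{\eta^2}{8b^2\tau_k}+\frac{a^2\tau_k}2\|d_k\|^2\ge\frac{a\eta}{2b}\|d_k\|.$$

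iii) By (4), $G_k/2\le f(x)-v_k\le\|g_0\|^2/(4\lambda)$. Since $\psi_k$ is homogeneous of degree two, $\phi_k(x)\le f(x)$ and $P_k\le f(x)$, we also have
$$w_k\le\Psi_k(x+\tfrac12d_k)\le\tfrac12f(x)+\tfrac12P_k-\tfrac14\psi_k(d_k)\le f(x)-\tfrac14\psi_k(d_k).$$
Hence $\lambda\|d_k\|^2\le4G_k$, which completes the proof of 3. □

**Lemma 4.** *For $\bar x\in\Omega$ and $\eta>0$ there exist $r,\bar\tau>0$ with the following property. At a center $x\in B(\bar x,r)$ with $\chi(x)\ge\eta$, no parameter $\tau_k>\bar\tau$ is ever doubled.*

**Proof:** Otherwise there are null steps $y_i=x_i+d_i$, at centers $x_i\to\bar x$ with $\chi(x_i)\ge\eta$, at which parameters $\tau_i\to\infty$ are doubled. Subgradients are bounded near $\bar x$. So Lemma 3.3, with $\lambda=(a^2\tau_i-q)/2$, gives $d_i\to0$.

Since $\rho_i<\gamma$ and $\widetilde\rho_i\ge\widetilde\gamma$, axiom $(C_3)$ yields
$$(\widetilde\gamma-\gamma)\delta_i<f(y_i)-m_i(y_i)+\tfrac q2\|d_i\|^2\le\big(\omega_i+\tfrac q2\|d_i\|\big)\|d_i\|.$$
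For large $i$ this contradicts $\delta_i\ge\theta_\eta\|d_i\|$. □

The geometry of $X$ enters through one of the following hypotheses.

- $(H_1)$ Every $\|\cdot\|_j$ is uniformly convex, and $(R_1)$ is used.
- $(H_2)$ $X$ is reflexive, every $\|\cdot\|_j$ is Kadec–Klee, and $(R_2)$ is used.
- $(H_3)$ $X$ is reflexive, every $\|\cdot\|_j$ is strictly convex and Kadec–Klee, and $(R_3)$ is used.

**Lemma 5.** *Under each of $(H_1)$–$(H_3)$, the inner loop at a non-critical center ends with a serious step.*

**Proof:** i) Suppose all steps are null steps. By Lemmas 1 and 4, $\tau_k$ is doubled only finitely often. After discarding finitely many steps, $\psi_k=\psi$ is fixed and $\widetilde\rho_k<\widetilde\gamma$.

By Lemma 3 and (3), the $\delta_k$ are bounded away from $0$, while $G_k$ and $d_k$ are bounded. Consequently $P_k$ and $\phi_k(y^k)$ are bounded, and $e_k:=P_k-w_k\to0$. The slopes of the $m_k$ are bounded by $(C_2)$. By (6) there is $\mu>0$ with
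$$m_k(y^k)\ge\phi_k(y^k)+\mu\quad\text{for all }k.\tag{10}$$

ii) Assume $(H_1)$. We adapt the classical argument of [10, 3]. The functions $m_k+\psi(\cdot-x)$ have a common Lipschitz constant $L>0$ on a ball containing all trial steps. If $\|y^{k+1}-y^k\|\le\mu/(2L)$, then (10) gives
$$P_{k+1}\ge m_k(y^{k+1})+\psi(d_{k+1})\ge m_k(y^k)+\psi(d_k)-\tfrac\mu2\ge P_k+\tfrac\mu2.$$

Suppose instead that $\|y^{k+1}-y^k\|>\mu/(2L)$. The square of a uniformly convex norm is uniformly convex on bounded sets [20, Theorem 2]. By (3), there is $\omega>0$, independent of $k$, such that
$$\psi\big(\tfrac12(d_k+d_{k+1})\big)\le\tfrac12\psi(d_k)+\tfrac12\psi(d_{k+1})-\omega .$$
Evaluate $m_k^*+\psi(\cdot-x)$ at the midpoint of $y^k$ and $y^{k+1}$. Since $m_k^*$ lies below both $\phi_k$ and $\phi_{k+1}$, we get $w_k\le\frac12P_k+\frac12P_{k+1}-\omega$. This means $P_{k+1}\ge P_k+2\omega-2e_k$.

Thus $P_{k+1}\ge P_k+\min\{\mu/2,\omega\}$ for all large $k$, contradicting $P_k\le f(x)$.

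iii) Assume $(H_2)$. Pass to a subsequence of $\mathcal K$ along which
$$y^k\rightharpoonup\bar y\in C,\qquad\phi_k(y^k)\to\alpha,\qquad\psi(d_k)\to\beta .$$
For $l>k$ in this subsequence, both $m_k(y^l)$ and $m_k^*(y^l)$ are at most $\phi_l(y^l)$. Letting $l\to\infty$ gives
$$m_k(\bar y)\le\alpha,\qquad m_k^*(\bar y)\le\alpha.\tag{11}$$
The second inequality shows $P_k-e_k=w_k\le\alpha+\psi(\bar y-x)$. Letting $k\to\infty$, we obtain $\beta\le\psi(\bar y-x)$. By Lemma 2.1, $y^k\to\bar y$ in norm along the subsequence. Then $m_k(y^k)-m_k(\bar y)\to0$, and (10) and (11) give $\alpha+\mu\le\alpha$, a contradiction.

iv) Assume $(H_3)$. The planes $m_k$ are bounded in $\mathbb R\times X^*$. Indeed, their slopes are bounded, $m_k(x)\le f(x)$, and $m_k(y^k)$ is bounded below by (10). As $\phi_{k+1}$ is a convex combination of $\phi_k$ and $m_k$, the $\phi_k$ and $\Delta_k$ are bounded too.

By (7) and (10), $w_{k+1}\ge w_k+t_k\mu/2$. Since $w_k\le f(x)$, it follows that $\sum t_k<\infty$. Therefore $\phi_k$ converges in norm to a plane $\ell$, and so does $\phi_k+2t_k\Delta_k$. By Lemma 2.2, both $y^k$ and $z^k:=y(\phi_k+2t_k\Delta_k)$ converge in norm to $y(\ell)$. Hence $\Delta_k(y^k)-\Delta_k(z^k)\to0$.

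But for large $k$ we have $t_k<1$, so the value $2t_k$ was rejected. This means $\Delta_k(y^k)-\Delta_k(z^k)>\frac12\Delta_k(y^k)\ge\mu/2$, a contradiction. □

## 6 Convergence of the outer loop

**Theorem 1.** *Let $f$ be locally Lipschitz and bounded below on $C$, with a strict cutting plane oracle on $\Omega$. Assume one of $(H_1)$–$(H_3)$. Then Algorithm 1 either stops at a critical point after finitely many steps, or generates an infinite sequence of serious iterates with the following properties.*

1. *There are indices $l(j)\ge j$ such that $\|x^{l(j)}-x^j\|\to0$ and $\chi(x^{l(j)})\to0$.*
2. *Every norm accumulation point of $(x^j)$ is critical.*
3. *If the model is weakly closed, every weak limit of a subsequence of $(x^j)$ is critical. Such limits exist if $\Omega$ is bounded.*

**Proof:** i) By Lemma 5 we may assume that the sequence is infinite. Let $\tau^{(j)}$ and $\delta^{(j)}$ be the proximity parameter and the predicted decrease at the $j$th serious step. Then
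$$f(x^j)-f(x^{j+1})\ge\gamma\delta^{(j)}>0.$$
So $f(x^j)$ decreases to a finite limit $f_\infty$, and $\delta^{(j)}\to0$.

Fix $\eta>0$. By Lemma 3.1, $\tau^{(l)}$ tends to infinity along those indices $l$ for which $\chi(x^l)\ge\eta$. By Lemma 3.2, there is therefore $j_0$ such that
$$l\ge j_0,\ \ \chi(x^l)\ge\eta\quad\Longrightarrow\quad f(x^l)-f(x^{l+1})\ge\gamma\theta_\eta\|x^{l+1}-x^l\|.\tag{12}$$
We enlarge $j_0$ so that $f(x^{j_0})-f_\infty\le\gamma\theta_\eta\eta$.

ii) We claim that for every $j\ge j_0$ there is $l\ge j$ with $\|x^l-x^j\|\le\eta$ and $\chi(x^l)<\eta$.

Suppose this fails for some $j\ge j_0$. If $x^j,\dots,x^l$ lie in $B(x^j,\eta)$, then (12) applies to each of them, and
$$\sum_{i=j}^l\|x^{i+1}-x^i\|\le\frac{f(x^j)-f_\infty}{\gamma\theta_\eta}\le\eta .$$
So $x^{l+1}$ lies in this ball as well. By induction, $\chi(x^l)\ge\eta$ for all $l\ge j$, and the sequence has finite length. Since $X$ is complete, it converges in norm to some $\bar x\in\Omega$.

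iii) Apply Lemma 4 at $\bar x$. For all large $l$, no parameter above $\bar\tau$ is doubled in the $l$th inner loop. With step 7 this gives
$$\tau^{(l)}\le\max\{\tau_l^\sharp,2\bar\tau\}\le\max\{\tau^{(l-1)},T_0,2\bar\tau\}.$$
Thus $\tau^{(l)}$ is bounded. By Lemma 3.1, $\delta^{(l)}$ is then bounded away from $0$, which contradicts i). The claim is proved.

iv) Applying the claim with $\eta=1,\frac12,\frac13,\dots$ and diagonalizing gives statement 1. If a subsequence of $x^j$ converges to $\bar x$, in norm or weakly, so does the corresponding sequence $x^{l(j)}$. Lemma 1 gives statements 2 and 3. The last assertion holds because $X$ is reflexive under each hypothesis. □

**Remark 3.** Take $X=C=\mathbb R^n$, Euclidean norms, $(R_1)$ and $\epsilon_k=0$. For the algorithm without the ternary test, Theorem 1 then contains Theorems 1 and 2 of [15]. It also strengthens Corollary 1 of [15] from one accumulation point to all of them. The finite length argument in ii) is borrowed from smooth trust-region theory [2, Section 6.4]. Here it serves to produce a point at which the local axiom $(C_3)$ can be used, and so it replaces compactness.

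## 7 Necessity of the geometric hypotheses

In this section $C=X$, $x^1=0$, $Q_1=0$, $\tau_1^\sharp=1$ and $\|\cdot\|_1=\|\cdot\|$. We say that the algorithm *stalls on $f$* if all of the following hold:

- $f$ is convex and Lipschitz, with bounded level sets;
- $0$ is not a minimizer of $f$;
- the first inner loop, run with the tangent oracle, is infinite.

In this setting $\widetilde\rho_k=\rho_k$, so $\tau_k=1$ throughout the first inner loop.

**Theorem 2.**

1. *Suppose the norm is not Kadec–Klee. For every sequence of positive tolerances there are a function $f$ and choices of subgradients and trial steps satisfying (5) for which the algorithm stalls, even if it keeps all planes.*
2. *Suppose $X$ is not reflexive. Fix any deterministic procedure which selects $\phi_k$, $y^k$ and $m_k^*$ from the previous answers of the oracle, subject to (4) and (5), with $\phi_k$ below the maximum of the planes received so far. Then the algorithm stalls on some $f$, for a suitable choice of subgradients.*

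**Proof of 1:** i) There are unit vectors $z_i\rightharpoonup z$, with $\|z\|=1$, and $\sigma>0$ such that $\|z_i-z\|\ge3\sigma$. Choose $u^*\in X^*$ with $\|u^*\|=u^*(z)=1$.

For every finite-dimensional subspace $E$ we have $\operatorname{dist}(z_i,E)\ge\sigma$ for large $i$. Otherwise a subsequence satisfies $\limsup\|z_i-e\|\le\sigma$ for some $e\in E$. Then $\|z-e\|\le\sigma$, and $\limsup\|z_i-z\|\le2\sigma$ along it, which is impossible.

ii) Put $h_0=0$. Suppose that $y^1,\dots,y^{k-1}$ and functionals $h_0,\dots,h_{k-1}$ vanishing at $z$ have been chosen. Let $E=\operatorname{span}\{z,y^1,\dots,y^{k-1}\}$. Take $y^k=z_i$ with $i$ so large that
$$\operatorname{dist}(y^k,E)\ge\sigma,\qquad u^*(y^k)\ge1-\tfrac{\epsilon_k}4,\qquad|h_l(y^k)|\le\tfrac{\epsilon_k}4\quad(l<k).$$
By the Hahn–Banach theorem there is $h_k$ vanishing on $E$, with $h_k(y^k)=1$ and $\|h_k\|\le1/\sigma$. Put $g_k=h_k-u^*$ for $k\ge0$, and define
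$$f(y)=\max\Big\{\sup_{k\ge0}g_k(y),\ \|y\|-2\Big\}.$$
This function is convex and Lipschitz, with bounded level sets, and $f(z)=-1<0=f(0)$. Moreover $g_0\in\partial f(0)$, and $f(y^k)=g_k(y^k)\ge0$. In particular $g_k\in\partial f(y^k)$.

iii) Let the oracle return $m_0=g_0$ and $m_k=g_k$. Take $\phi_k=\max_{l<k}g_l$ and $m_k^*=g_0$. Then $w_k=-\frac12$ and $G_k=\frac12$, while
$$P_k\le-1+\tfrac{\epsilon_k}2+\tfrac12=w_k+\epsilon_kG_k .$$
So $y^k$ satisfies (5). Since $\rho_k\le0$, every step is a null step. □

**Proof of 2:** We combine the resisting oracle of Nemirovski and Yudin [13] with the bidual construction of James [9].

i) By Riesz's lemma there is $F\in X^{**}$ with $\|F\|=1$ and $\operatorname{dist}(F,X)>\frac12$. For a finite set $A\subset X$, the restriction of $F$ to the annihilator $A^\perp\subset X^*$ has norm $\operatorname{dist}(F,\operatorname{span}A)>\frac12$. Hence there is $h\in A^\perp$ with $\|h\|\le1$ and $F(h)=-\frac12$.

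Fix $u\in X$ and $u^*\in X^*$ with $\|u\|=\|u^*\|=u^*(u)=1$, and put $\theta=\gamma/8$. Let $h_0$ be such a functional for $A=\{u\}$. Once the procedure has produced $y^k$, let $h_k$ be such a functional for $A=\{u,y^1,\dots,y^k\}$. Put $g_k=h_k-\theta u^*$.

At $0$ we answer with the value $0$ and the plane $g_0$. At $y^k$ we answer with the value $f_k=\max_{l\le k}g_l(y^k)$ and the first plane $g_l$ attaining it.

ii) By Goldstine's theorem there is $z\in B(0,1)$ with $h_l(z)\le-\frac12+\frac1{24}$ for all $l<k$. Then $g_l(z)\le-\frac13$ for all $l<k$, so that $v_k\le\Psi_k(z/3)\le-\frac1{18}$. By (9),
$$\delta_k\ge\tfrac1{36}+\tfrac12\|y^k\|^2\ge\tfrac15\|y^k\|.$$
On the other hand, $f_k\ge g_k(y^k)\ge-\theta\|y^k\|$. Therefore $\rho_k\le5\theta<\gamma$, and the construction continues forever. The computation in part iii) of the proof of Lemma 3, with $\lambda=\frac12$ and $\|g_0\|\le\frac98$, gives $\|y^k\|<4$.

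iii) Define
$$f(y)=\max\Big\{\sup_{k\ge0}g_k(y),\ \|y\|-5\Big\}.$$
For $l>k$ we have $g_l(y^k)=g_k(y^k)$. Also $\|y^k\|-5<-1<f_k$. So $f(y^k)=f_k$, and all our answers are values and tangent planes of $f$. Finally, $f(u)=-\theta<0=f(0)$. □

**Corollary 1.** *Run Algorithm 1 with $(R_2)$, with $\|\cdot\|_j=\|\cdot\|$, and with positive tolerances. Its inner loops are finite, for all problems (1) with a strict oracle and all choices left open by the algorithm, if and only if $X$ is reflexive and $\|\cdot\|$ is Kadec–Klee. In that case the conclusions of Theorem 1 hold.*

*An equivalent norm with this property exists if and only if $X$ is reflexive. It can then be chosen so that the one-plane rule $(R_3)$ works as well.*

**Proof:** Combine Theorems 1 and 2 with Troyanski's theorem. □

**Remark 4.** Reflexivity together with the Kadec–Klee property is equivalent to the drop property of the norm [12]. Part 1 of Theorem 2 uses the freedom left by a positive tolerance. We do not claim that the Kadec–Klee property is necessary when all tangent programs are solved exactly.

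## 8 Some examples

In both examples $X=C=\mathbb R^2$, with coordinates $y=(\xi,\zeta)$. The center is $x=0$, $Q=0$, and $s_k=(-1)^k$. All tangent programs are solved exactly.

**Example 1. Usual aggregation needs more than the Kadec–Klee property.** Use the maximum norm, $\tau=1$, and the tangent oracle of
$$f(y)=\max\{-\xi+2|\zeta|,\ \|y\|-5\}.$$
Take $m_0=m_k^*=-\xi$, $y^k=(1,s_k)$, $m_k=-\xi+2s_k\zeta$, $\phi_1=m_0$ and $\phi_{k+1}=\max\{m_0,m_k\}$. Then $(R_1)$ holds, $P_k=w_k=-\frac12$, and $f(y^k)=1$. The inner loop cycles at a non-critical point. Under $(R_2)$ it terminates by Lemma 5.

**Example 2. The ternary test.** Step 6 of the algorithm in [15] has an additional test, with a parameter $\widehat\gamma<1$. For $Q=0$, it also doubles $\tau_k$ when
$$m_k(y^k)<f(x)\quad\text{and}\quad\frac{f(x)-f(y^k)}{f(x)-m_k(y^k)}<\widehat\gamma .$$
Let $\widehat\gamma>0$, use the Euclidean norm, and consider the convex function
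$$f(y)=\max\{\xi+2|\zeta|,\ 3\xi,\ \|y\|-5\},$$
for which $0$ is not critical. Put $m_0=3\xi$ and
$$\tau_k=2^k,\qquad y^k=2^{-k}\big(-1,\tfrac12s_k\big),\qquad p_k=\xi-\tfrac12s_k\zeta-\tfrac58\,2^{-k}.$$
The downshifted tangent at $y^k$ (see Section 9) is $m_k=\xi+2s_k\zeta-c\|y^k\|^2$. Take
$$\phi_1=\max\{m_0,p_1\},\qquad\phi_{k+1}=\max\{m_0,m_k,p_k,p_{k+1}\}.$$
These are legitimate working models, because $p_k\le\xi+2|\zeta|=\sup_lm_l$.

We have $p_k(y^k)=-\frac{15}8\,2^{-k}$, while every other plane in $\phi_k$ is at most $-2\cdot2^{-k}$ at $y^k$. Also $\nabla p_k+\tau_ky^k=0$. So $y^k$ solves the tangent program, its aggregate plane is $p_k$, and $(R_1)$ holds.

Now $f(y^k)=0=f(x)$ and $m_k(y^k)<0$. Each step is therefore a null step at which $\tau_k$ is doubled, as we assumed. The inner loop never ends, although the oracle is strong in the sense of [15]. Thus Lemma 5 of [15] fails for general working models. The inequality claimed in part (iii) of its proof is violated here.

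## 9 Application: Downshift oracle

In this section $f$ is Lipschitz on bounded sets and $\Omega$ is bounded.

Following [14, 4], we call $f$ *approximately convex* if for every $\bar x$ and $\epsilon>0$ there is $r>0$ such that
$$f(y)\ge f(z)+\langle g,y-z\rangle-\epsilon\|y-z\|\quad\text{for all }g\in\partial f(z)\tag{13}$$
whenever $y,z\in B(\bar x,r)$. In $\mathbb R^n$ these are the lower $C^1$ functions. We call $f$ *uniformly approximately convex* if, for each bounded set and each $\epsilon>0$, (13) holds for all pairs in that set with $\|y-z\|$ small enough.

Fix $c,R>0$. At a trial point $z$ with $\|z-x\|\le R$, the *downshift oracle* takes a tangent $t=f(z)+\langle g,\cdot-z\rangle$, $g\in\partial f(z)$, and returns
$$m=t-[t(x)-f(x)]_+-c\|z-x\|^2 .$$
At more distant trial points it returns $m_0$.

Let $D$ be a ball containing the $(R+1)$-neighbourhood of $\Omega$, and let $L$ be a Lipschitz constant of $f$ on a neighbourhood of $D$. Put
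$$\phi(y,x)=f(x)+\sup\{\langle g,y-x\rangle-c\|z-x\|^2:z\in D,\ g\in\partial f(z)\}.\tag{14}$$

**Lemma 6.** *If $f$ is approximately convex, the downshift oracle with the model (14) is strict.*

**Proof:** The function $\phi(\cdot,x)$ is convex and $L$-Lipschitz, and $\phi(x,x)=f(x)$. It dominates all planes returned at $x$, including $m_0$. The function $\phi(y,\cdot)$ is continuous, which gives $(M_2)$.

For a direction $d$, boundedness of the subgradients and upper semicontinuity of the Clarke directional derivative $f^0$ give
$$\limsup_{t\downarrow0}\frac{\phi(x+td,x)-f(x)}t=\limsup_{t\downarrow0}\ \sup_{z,g}\Big[\langle g,d\rangle-\frac ct\|z-x\|^2\Big]\le f^0(x,d).$$
Hence $\partial_1\phi(x,x)\subset\partial f(x)$. Axioms $(C_1)$ and $(C_2)$ are clear. Finally, when $x$ and $z$ are close to $\bar x$, (13) gives $f(z)-m(z)\le\epsilon\|z-x\|+c\|z-x\|^2$. This is $(C_3)$. □

**Theorem 3.** *Let $f$ be Lipschitz on bounded sets and let $\Omega$ be bounded. Assume one of $(H_1)$–$(H_3)$, and suppose that Algorithm 1 with the downshift oracle generates an infinite sequence $(x^j)$.*

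1. *If $f$ is approximately convex, every norm accumulation point is critical.*
2. *If $f$ is uniformly approximately convex, there are $z^j\in C$ with $\|z^j-x^j\|\to0$ and $\operatorname{dist}(0,\partial f(z^j)+N_C(z^j))\to0$.*
3. *Let $f=h+p\circ K$, where $h$ is convex and Lipschitz on bounded sets, $K:X\to Y$ is a compact linear map into a Banach space, and $p$ is locally Lipschitz and approximately convex. Then every weak limit of a subsequence of $(x^j)$ is critical. If $h=\frac1s\|\cdot\|^s$ with $s>1$ and $\|\cdot\|$ is Kadec–Klee, then $(x^j)$ is relatively compact in norm.*

**Proof:** i) Statement 1 follows from Lemma 6 and Theorem 1.

ii) For statement 2, put $\hat x^j=x^{l(j)}$, and choose $\eta_j\to0$ with $\eta_j>\chi(\hat x^j)$. Fix $\epsilon\in(0,1)$. Choose $r\in(0,\epsilon]$ such that (13) holds on $D$, with $\epsilon/2$ in place of $\epsilon$, whenever $\|y-z\|\le2r$.

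Let $j$ be large, write $x=\hat x^j$, and take $y\in C\cap B(x,r)$. With $t=\sqrt{\eta_j}\le1$ we have $\phi(x+t(y-x),x)>f(x)-\eta_j$. By (14) there are $z\in D$ and $g\in\partial f(z)$ with $t\langle g,y-x\rangle-c\|z-x\|^2>-\eta_j$. Consequently
$$\langle g,y-x\rangle>-\sqrt{\eta_j},\qquad\|z-x\|\le r_j:=\big((\eta_j+L\sqrt{\eta_j})/c\big)^{1/2}.$$
Since $r_j\to0$, (13) gives, for large $j$ and uniformly in $y$,
$$f(y)\ge f(z)+\langle g,y-z\rangle-\epsilon r\ge f(x)-2Lr_j-\sqrt{\eta_j}-\epsilon r\ge f(x)-2\epsilon r .$$

By Ekeland's principle [7] there is $z^j\in C\cap B(x,r/2)$ which minimizes $f+4\epsilon\|\cdot-z^j\|$ on $C\cap B(x,r)$. It is a local minimizer of this function on $C$, so $\operatorname{dist}(0,\partial f(z^j)+N_C(z^j))\le4\epsilon$. Diagonalizing over $\epsilon$ proves statement 2.

iii) In the setting of statement 3 we have $\partial f=\partial h+K^*\partial p(K\,\cdot)$. The inclusion $\subset$ follows from the sum and chain rules [1, Section 2.3]. The reverse inclusion holds because, by (13) for $p$, each element of the right hand side is a Fréchet subgradient of $f$.

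Since $K$ maps bounded sets to relatively compact sets, a finite covering argument shows that $f$ is uniformly approximately convex. Let $I_C$ be the indicator function of $C$. By statement 2 there are
$$u_j\in\partial(h+I_C)(z^j),\qquad b_j\in\partial p(Kz^j),\qquad\|u_j+K^*b_j\|\to0 .$$

Suppose $x^j\rightharpoonup\bar x$ along a subsequence. Along it, $z^j\rightharpoonup\bar x\in C$ and $Kz^j\to K\bar x$, so the $b_j$ are bounded. As $K^*$ is compact, we may assume that $K^*b_j$ converges in norm. Its limit is $K^*\bar b$, where $\bar b$ is a weak\* cluster point of $(b_j)$, and $\bar b\in\partial p(K\bar x)$ by [1, Proposition 2.1.5].

Thus $u_j\to-K^*\bar b$ in norm. Passing to the limit in
$$h(y)\ge h(z^j)+\langle u_j,y-z^j\rangle\qquad(y\in C)$$
gives $-K^*\bar b\in\partial(h+I_C)(\bar x)$. So $\bar x$ is critical.

The choice $y=\bar x$ gives $\limsup h(z^j)\le h(\bar x)$. If $h=\frac1s\|\cdot\|^s$ with a Kadec–Klee norm, it follows that $z^j$, and hence $x^j$, converges to $\bar x$ in norm along the last subsequence. By reflexivity, every subsequence of $(x^j)$ has such a subsequence. □

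**Example 3.** Let $U\subset\mathbb R^N$ be bounded and open, $1<s<\infty$, and $X=W_0^{1,s}(U)$ with the uniformly convex norm $\|\nabla u\|_{L^s}$. Consider
$$f(u)=\frac1s\int_U|\nabla u|^s+\int_UJ(u),$$
where $J:\mathbb R\to\mathbb R$ is the sum of a convex Lipschitz function and a $C^1$ function with bounded derivative. The second integral is convex plus $C^1$ on $L^s(U)$, hence approximately convex, and $f$ is coercive. Theorem 3.3 applies, with $K$ the embedding of $X$ in $L^s(U)$. For every $s$ and every closed convex $C$, the three-plane method thus stops at a critical point or generates a relatively compact sequence whose accumulation points are all critical.

## 10 Conclusion

With a strict oracle, the outer loop of the proximity control algorithm needs only completeness of the space. The inner loop is where geometry matters. With an archive of planes and inexact tangent programs, it terminates in general exactly when the space is reflexive and the norm is Kadec–Klee. After renorming, one stored plane suffices in every reflexive space. We leave open an exact description of the norms for which the usual three-plane aggregation works.
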